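# One vs. Many Uses of Erasure/Identity Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** An erasure/identity interference channel either delivers the symbols of all sources or erases all of them, depending on the symbols sent. We ask how much zero-error rate is gained by coding over many uses of such a channel. For two users, the gain over time sharing of length-one codes is at most two bits per user, for every erasure set and alphabet, even with feedback and joint decoding. If the two terminals have separate erasure sets, the largest gain in sum rate over an alphabet of size $Q$ is $(1+o(1))\log\log Q$. For $k$ users with a common erasure set, the sum rate grows by at most a factor $k/2$ plus $2k$ bits, and this factor is best possible.

## I. Introduction

Levi, Vilenchik, Langberg and Effros [1] introduced *erasure/identity* channels to study the price of zero error in interference channels. Two sources send symbols $x,y$ from an alphabet of size $Q=2^q$. If $(x,y)$ lies in a fixed set $G$, both terminals see an erasure. Otherwise each terminal sees the symbol of its own source.

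A simple way to use this channel is to restrict the sources to sets $U,V$ with $U\times V$ disjoint from $G$. This is a code of length one. Longer codes can do more: they can correct erasures, and they can carry information in the positions of the erasures. The converse in [1] leaves ample room for such gains. For a random $G$ of fixed density and large $Q$, the best such rectangle gives sum rate about $q$, whereas the upper bound at length $n$ is about $2q(1-1/n)$.

The work [1] compares zero error with $\varepsilon$ error on random erasure sets. We keep the error at zero, allow any erasure set, and compare block lengths.

**Question 1.** *Over all erasure/identity channels, by how much can the zero-error capacity exceed the rate of the best code of length one?*

For noisy point-to-point channels, the corresponding gain is unbounded. Two uses can carry exponentially more bits than one [2], and no fixed block length comes within a constant of capacity on all channels [3].

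### A. Our contribution

The answer depends on the number of users and on whether the terminals share their erasures.

* **Two users, common erasures (Theorem 1).** The whole zero-error capacity region lies within two bits per user of time sharing among length-one codes. This holds for every $G$ and $Q$, also with feedback and a joint decoder. The largest erasure-free rectangle therefore determines the sum capacity to within four bits.
* **Two users, separate erasures (Theorem 2).** If each terminal has its own erasure set, no constant bound holds. The largest gain in sum rate is $(1+o(1))\log q$. At each fixed length $n$ it is $(1-1/n)\log q+O_n(1)$.
* **$k$ users, common erasures (Theorem 3).** The sum capacity is at most $k/2$ times the length-one sum rate, plus $2k$. For every $k$, codes of length two approach the factor $k/2$ on suitable channels.

Theorem 1 also gives the factor of two between zero and $\varepsilon$ error conjectured in [1], as a limit of ratios when $Q\to\infty$ (Corollary 2).

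Sections II and III give the model, two lemmas and previous work. Sections IV–VI prove the three theorems, and Section VII concludes.

## II. Model

Logarithms are to base two, and $Q=2^q$ for an integer $q\ge1$. We describe two users here and treat $k$ users in Section VI.

**Channel.** Two sets $G_1,G_2\subseteq[Q]^2$ define a channel $W=(W_1,W_2)$ *with separate erasures*. Terminal 1 receives $W_1(x,y)=\phi$ if $(x,y)\in G_1$, and $W_1(x,y)=x$ otherwise. Terminal 2 receives $W_2(x,y)=\phi$ if $(x,y)\in G_2$, and $W_2(x,y)=y$ otherwise. When $G_1=G_2=G$, this is an *erasure/identity channel*.

**Codes.** In a code of length $n$, source $i$ maps its message $m_i\in[M_i]$ to a word in $[Q]^n$. The channel acts on each coordinate. Terminal $i$ must recover $m_i$ from its own output, for every pair of messages.

**Assisted codes.** In an assisted code of length $n$, each transmitted symbol may also depend on all earlier outputs at all terminals. A single decoder sees all outputs and must recover all messages without error. Every code is an assisted code.

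**Rates.** As in [1], $\mathcal R^{(0)}_{W,n}$ is the largest value of $\frac1n\log(M_1M_2)$ over codes of length $n$, and $\mathcal R^{(0)}_W=\sup_n\mathcal R^{(0)}_{W,n}$. Allowing failure on an $\varepsilon$ fraction of message pairs defines $\mathcal R^{(\varepsilon)}_W$. The region $\mathcal C(W)$ is the closure of the set of nonnegative vectors dominated by $(\frac1n\log M_1,\frac1n\log M_2)$ for some code. Assisted codes define $\mathcal C^*(W)$ in the same way.

**Rectangles.** A rectangle is a product of two nonempty subsets of $[Q]$. It is *constant* if $W$ takes one value on it. It is *clean* if it is a single pair or is disjoint from $G_1\cup G_2$. Apart from the convention on single pairs, clean rectangles are the bipartite independent sets of [1].

Let $\beta(W)$ be the largest size of a clean rectangle. Let $\Lambda(W)$ be the set of nonnegative vectors dominated by a convex combination of points $(\log|U|,\log|V|)$ with $U\times V$ clean. A clean rectangle is a code of length one, so time sharing gives
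$$\Lambda(W)\subseteq\mathcal C(W)\subseteq\mathcal C^*(W).$$

## III. Preliminaries and previous work

Our upper bounds follow a rectangle of messages on which the outputs so far agree.

**Lemma 1.** *Suppose that each pair of distributions $P,P'$ on $[Q]$ is assigned a constant rectangle $S\times T$ with $P(S)P'(T)>0$. For every assisted code of length $n$ there are pairs $(P_t,P'_t)$, with assigned rectangles $S_t\times T_t$, such that*
$$M_1\prod_{t=1}^nP_t(S_t)=M_2\prod_{t=1}^nP'_t(T_t)=1.\tag{1}$$
*For an unassisted code we also have*
$$M_1M_2\prod_{t=1}^{n-1}P_t(S_t)P'_t(T_t)\le 2^{\mathcal R^{(0)}_{W,1}}.\tag{2}$$

*Proof.* We construct nonempty message sets $A_t,B_t$ such that the first $t$ outputs are constant on $A_t\times B_t$. Start with $A_0=[M_1]$ and $B_0=[M_2]$.

On $A_{t-1}\times B_{t-1}$ the feedback is fixed, so each source's $t$-th symbol is a function of its own message. Let $P_t,P'_t$ be the distributions of these symbols for uniform messages in $A_{t-1},B_{t-1}$. Let $A_t\subseteq A_{t-1}$ and $B_t\subseteq B_{t-1}$ consist of the messages whose symbols lie in $S_t$ and $T_t$. The $t$-th output is constant on $A_t\times B_t$, and
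$$|A_t|=P_t(S_t)|A_{t-1}|,\qquad |B_t|=P'_t(T_t)|B_{t-1}|.$$
Correct decoding forces $|A_n|=|B_n|=1$, which is (1). In an unassisted code, the last coordinate is a length-one code for $A_{n-1}\times B_{n-1}$, which gives (2). ∎

**Lemma 2.** *Suppose a finite set has mass at least $\mu$ and each of its elements has mass less than $\theta$. Then it contains $g$ disjoint subsets, each of mass at least $\theta$, with $(2g+1)\theta>\mu$.*

*Proof.* Add elements to a group until its mass reaches $\theta$, then begin a new group. Each completed group has mass less than $2\theta$, and the remainder has mass less than $\theta$. ∎

### A. Previous work

The closest work is [1], which connects $\mathcal R^{(0)}_{W,n}$ to bipartite independent sets. It studies the distribution $\mathcal W_{Q,\varepsilon}$ that puts each pair in $G$ independently with probability $\varepsilon$. For $n\ge2$, $\gamma>0$ and sufficiently large $Q$, it proves $\mathcal R^{(0)}_{W,n}\le2q(1-1/n)(1+\gamma)$ with probability at least $3/4$. This becomes trivial as $n$ grows.

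A strict gap between zero and vanishing error on a deterministic multi-user channel goes back to Dueck [4]. Recent work gives precise bounds for two binary channels in our model.

* For $Q=2$ and $G=\{(x,y):x\ne y\}$, each terminal in effect sees the integer $x+y$. This is the binary adder channel. Following Zhang [5], Yu [6] proved $1.3186<\mathcal R^{(0)}_W<1.4801$.
* After renaming outputs, the AND–OR channel is a binary channel with separate erasures. Sha [7] bounds its zero-error sum capacity by $1.0566$.

We do not improve these numbers. Our bounds are uniform over erasure sets and alphabets, in the spirit of the constant-gap theorem of Etkin, Tse and Wang for Gaussian channels [8]. We know of no earlier constant-gap theorem for erasure/identity channels.

The idea of Lemma 1 is classical. It appears in Shannon's feedback converse [9] and in the induction of Holzman and Körner for cancellative pairs [10] (see also [11]). The new ingredients in our upper bounds are Propositions 1 and 2. They show that a channel without a large length-one code has a heavy constant rectangle under every product distribution.

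## IV. Upper bounds for every block length

**Theorem 1.** *Every two-user erasure/identity channel satisfies*
$$\Lambda(W)\subseteq\mathcal C(W)\subseteq\mathcal C^*(W)\subseteq\Lambda(W)+[0,2]^2.$$

**Corollary 1.** *Every two-user erasure/identity channel satisfies*
$$\log\beta(W)\le\mathcal R^{(0)}_{W,1}\le\mathcal R^{(0)}_W\le\log\beta(W)+4.$$

The constant $2$ in Theorem 1 cannot be replaced by a number below $1$. The adder channel has $\Lambda(W)=\{(0,0)\}$ and achieves the rate pair $(1,0)$.

The theorem rests on the following Ramsey-type property of bipartite graphs.

**Proposition 1.** *For every erasure/identity channel and all distributions $P,P'$ on $[Q]$, there are a constant rectangle $S\times T$ and a clean rectangle $U\times V$ with*
$$P(S)\,|U|\ge\tfrac14\qquad\text{and}\qquad P'(T)\,|V|\ge\tfrac14.$$

We derive the theorem first and then prove the proposition.

*Proof (Theorem 1).* Only the last inclusion remains. Apply Lemma 1 to an assisted code, using the constant rectangles of Proposition 1. Let $U_t\times V_t$ be the accompanying clean rectangles. By (1),
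$$M_1\le4^n\prod_{t=1}^n|U_t|,\qquad M_2\le4^n\prod_{t=1}^n|V_t|.$$
Put $R_i=\frac1n\log M_i$ and $z^+=\max\{z,0\}$. Then $((R_1-2)^+,(R_2-2)^+)$ is dominated by the average of the points $(\log|U_t|,\log|V_t|)$, so it lies in $\Lambda(W)$. This property passes to smaller rate pairs and to limits. ∎

*Proof (Proposition 1).* Write $N(x)=\{y:(x,y)\in G\}$ and $N'(y)=\{x:(x,y)\in G\}$.

List the symbols in nonincreasing order of $P$. Let $X^+$ be the shortest initial segment of mass at least $1/4$, and let $p>0$ be the mass of its last element. Let $X^-$ consist of that element and all later ones. Then
$$P(x)\ge p\ \text{ on }X^+,\qquad P(x)\le p\ \text{ on }X^-,\qquad P(X^-)>\tfrac34.$$
Define $Y^+$ from $P'$ in the same way, and put
$$\rho=\max_{x\in X^+}P'(N(x)),\qquad\rho'=\max_{y\in Y^+}P(N'(y)).$$
The statement is symmetric in the two users, so we may assume $\rho\ge\rho'$.

Let $\sigma=\max\{\rho,\max_yP'(y)\}>0$. There is a constant rectangle $\{x_0\}\times T_0$ with
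$$P(x_0)\ge p,\qquad P'(T_0)=\sigma.\tag{3}$$
If $\sigma=\rho$, take a maximizing $x_0\in X^+$ and $T_0=N(x_0)$. Otherwise take any $x_0\in X^+$ and let $T_0$ consist of one most likely $y$.

*Case 1: $\sigma\le1/4$.* Put $r=\lceil1/(4\sigma)\rceil$, so that $1/4\le r\sigma\le1/2$. Each element of $Y^+$ has mass at most $\sigma$, so $|Y^+|\ge r$. Choose $V\subseteq Y^+$ of size $r$, and set
$$U=X^-\setminus\bigcup_{y\in V}N'(y).$$
Since $\rho'\le\sigma$, we have $p|U|\ge P(U)>3/4-r\sigma\ge1/4$. Also $\sigma|V|\ge1/4$. The rectangle $U\times V$ is clean, and together with (3) it proves the claim.

*Case 2: $\sigma>1/4$.* Let $U\times V$ be a largest clean rectangle with $|V|=1$. Put $\Delta=|U|$ and $\theta=1/(4\Delta)$. If $p\ge\theta$, then (3) proves the claim.

If $p<\theta$, apply Lemma 2 to $X^-$. It gives $g$ disjoint groups of mass at least $\theta$, with $2g+1>3\Delta$ and hence $2g\ge3\Delta$. Each $y$ forms an unerased pair with at most $\Delta$ symbols $x$. Thus $N'(y)$ contains at least $g-\Delta\ge g/3$ whole groups. Averaging over $y\sim P'$, we find a group $S$ for which
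$$T=\{y:S\subseteq N'(y)\}$$
has mass at least $1/3$. The rectangle $S\times T$ lies in $G$, so it is constant. Finally, $P(S)|U|\ge\theta\Delta=1/4$ and $P'(T)|V|\ge1/3$. ∎

### A. Implications for zero vs. $\varepsilon$ error

**Corollary 2.** *Let $1/Q\le\varepsilon\le1/4$. With probability at least $1-1/Q-(4/e^2)^Q$, a channel drawn from $\mathcal W_{Q,\varepsilon}$ satisfies $\mathcal R^{(2\varepsilon)}_W\ge2q$ and*
$$q+\log\tfrac1\varepsilon-4\le\mathcal R^{(0)}_W\le q+\log\tfrac1\varepsilon+5.$$

*Proof.* We use the union bound of [1]. There are at most $4^Q$ rectangles, and one of size at least $2Q/\varepsilon$ avoids $G$ with probability at most $e^{-2Q}$. So $\beta(W)\le2Q/\varepsilon$ except with probability at most $(4/e^2)^Q$. By Chebyshev's inequality, $|G|\le2\varepsilon Q^2$ except with probability at most $1/(\varepsilon Q^2)\le1/Q$.

Assume both events. Uncoded transmission gives $\mathcal R^{(2\varepsilon)}_W\ge2q$. Let $r=\lfloor1/(4\varepsilon)\rfloor\ge1/(8\varepsilon)$. The $r$ symbols $y$ with the fewest erasures occur in at most $2\varepsilon Qr\le Q/2$ erased pairs. Hence $\beta(W)\ge Q/(16\varepsilon)$. Now apply Corollary 1. ∎

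There are also explicit examples. Let $p$ be a power of two, take the alphabet $\mathbb F_p^d$, and erase when $\langle x,y\rangle=1$. Less than a $1/p$ fraction of pairs is erased. For each nontrivial additive character $\chi$ of $\mathbb F_p$, Parseval's identity and Cauchy–Schwarz give
$$\Big|\sum_{x\in U,\,y\in V}\chi(\langle x,y\rangle)\Big|\le\sqrt{Q|U||V|}.$$
Expanding the indicator of $G$ in characters shows that a rectangle avoiding $G$ has $|U||V|\le(p-1)\sqrt{Q|U||V|}$. Thus $\beta(W)\le p^2Q$, and
$$\mathcal R^{(0)}_W\le q+2\log p+4,\qquad\mathcal R^{(1/p)}_W\ge2q.$$

For any fixed error level, these examples give the factor of two proposed in [1, Statement 1] in the limit $Q\to\infty$. They do not give the vanishing additive term in that statement.

## V. Separate erasures

**Theorem 2.** *Every two-user channel with separate erasures satisfies, for all $n$,*
$$\mathcal R^{(0)}_{W,n}-\mathcal R^{(0)}_{W,1}\le\Big(1-\frac1n\Big)(\log q+11).$$
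*For all $n\ge2$ and $q\ge5n$ there is such a channel, with $G_2=\emptyset$, for which*
$$\mathcal R^{(0)}_{W,n}-\mathcal R^{(0)}_{W,1}\ge\Big(1-\frac1n\Big)\log q-\log n-8.$$

Taking $n=\lceil\log q\rceil$ in the second part gives the following.

**Corollary 3.** *For $q\ge32$, the maximum of $\mathcal R^{(0)}_W-\mathcal R^{(0)}_{W,1}$ over two-user channels with separate erasures lies between $\log q-\log\log q-10$ and $\log q+11$.*

The two parts of the theorem come from two propositions.

**Proposition 2.** *Let $W$ have separate erasures, and put $\omega=2^{\mathcal R^{(0)}_{W,1}}$. For all distributions $P,P'$ there is a constant rectangle with $P(S)P'(T)\ge1/(2^{11}q\,\omega)$.*

**Proposition 3.** *For $n\ge2$ and $q\ge5n$ there is a channel with $G_2=\emptyset$ and $\mathcal R^{(0)}_{W,1}\le q+3$ that has a code of length $n$ with*
$$M_1M_2\ge\frac{Q^n}{8q}\Big(\frac q{10n}\Big)^n.$$

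*Proof (Theorem 2).* Proposition 2 and (2) give $M_1M_2\le\omega\,(2^{11}q\,\omega)^{n-1}$, which is the upper bound. Proposition 3 gives a gain of at least $(1-1/n)\log q-\log n-\log10-3/n-3$. For $n\ge2$ we have $\log10+3/n+3<8$. ∎

### A. The upper bound

*Proof (Proposition 2).* Define $N_i(x)$ and $N'_i(y)$ from $G_i$ as before, and put
$$\alpha(x)=P'(N_2(x)),\qquad\eta(x)=1-P'(N_1(x)).$$
For fixed $y$, the symbols $x\notin N'_1(y)$ can be sent without error in one use, so there are at most $\omega$ of them. Averaging over $y$ gives
$$\sum_x\eta(x)\le\omega.\tag{4}$$

*Step 1: comparing the two erasure sets.* Start with $X=Y=[Q]$. While $P(X)>1/2$ and $P'(Y)>1/2$, delete one of the following:

* an $x\in X$ with $P'(N_2(x)\cap Y)\ge P'(N_1(x)\cap Y)$;
* a $y\in Y$ with $P(N'_1(y)\cap X)\ge P(N'_2(y)\cap X)$.

If $G_2$ has at least as much $(P\times P')$-mass in $X\times Y$ as $G_1$, averaging gives a deletion of the first kind. Otherwise it gives one of the second kind.

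By symmetry between the users, assume that the last deletion was from $X$. Then the set $D$ of deleted symbols $x$ has $P(D)\ge1/2$, and the final set $Y$ has $P'(Y)>1/2$.

Let $x\in D$, and let $Y_x\supseteq Y$ be the second set at the time $x$ was deleted. Within $Y_x$, the set $N_2(x)$ has at least the mass of $N_1(x)$. Its complement in $Y_x$ therefore has at most the mass of the complement of $N_1(x)$ in $Y_x$. Consequently,
$$P'\big(Y\cap(N_1(x)\cup N_2(x))\big)\le2\alpha(x),\tag{5}$$
$$P'\big(Y\setminus(N_1(x)\cap N_2(x))\big)\le2\eta(x).\tag{6}$$

Put $\theta=1/(64\omega)$. Call $x\in D$ *light* if $P(x)<\theta$, and *heavy* otherwise. One of the two classes has mass at least $1/4$.

*Step 2: the light symbols have mass at least $1/4$.* Since $\omega$ is an integer, Lemma 2 gives at least $8\omega$ disjoint groups of light symbols, each of mass at least $\theta$. By (4), some group $S$ has $\sum_{x\in S}2\eta(x)\le1/4$. By (6), the set
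$$T=\{y\in Y:S\times\{y\}\subseteq G_1\cap G_2\}$$
has mass at least $1/4$. The rectangle $S\times T$ is constant and has mass at least $1/(256\omega)$.

*Step 3: the heavy symbols have mass at least $1/4$.* List them as $x_1,x_2,\dots$ in nondecreasing order of $\alpha$. Since $\sum_{j\le Q}1/j\le2q$, some $j$ satisfies $P(x_j)\ge1/(8qj)$. Put
$$\sigma=\max\{\alpha(x_j),\max_yP'(y)\}.$$
The channel takes at most two values on $\{x_j\}\times N_2(x_j)$, and single pairs are constant. Hence there is a constant rectangle $\{x_j\}\times T$ with $P'(T)\ge\sigma/2$. If $\sigma>1/16$, its mass is at least $\theta/32=1/(2^{11}\omega)$, as required.

Suppose $\sigma\le1/16$. Let $\deg(y)$ count the indices $i\le j$ with $(x_i,y)\in G_1\cup G_2$. By (5),
$$\sum_{y\in Y}P'(y)\deg(y)\le2\sigma j.$$
By Markov's inequality, the symbols $y\in Y$ with $\deg(y)\le8\sigma j$ have mass at least $1/4$. There are thus at least $1/(4\sigma)$ of them.

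Choose $\lfloor1/(16\sigma)\rfloor\ge1/(32\sigma)$ of these symbols. Together they form erased pairs with at most $j/2$ of $x_1,\dots,x_j$. Removing those $x_i$ leaves a clean rectangle, so $\omega\ge j/(64\sigma)$. Therefore
$$P(x_j)P'(T)\ge\frac1{8qj}\cdot\frac j{128\omega}=\frac1{2^{10}q\,\omega}.\qquad∎$$

### B. The lower bound

In the following channel, each symbol of source 2 has a level $u$ that sets how much it erases. A repetition code for source 1 constrains only the product of the levels in a block. Source 2 gains rate by choosing how to factor that product. The plan of fixing one code and keeping the compatible words of the other source is as in Tolhuizen's construction [12].

*Proof (Proposition 3).* Put $L=\lfloor q/(5n)\rfloor$, $K=2^L$, $d=nL$ and $J=Q/K$. Let $\mathbb F$ be the field with $2^d=K^n$ elements, viewed as a subset of $[Q]$. Fix a map $\tau:\mathbb F\to[K]$ whose fibers have equal size.

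Since $4d+L\le q$, the number $J$ is a multiple of $|\mathbb F|^4$. Let $f_1,\dots,f_J$ list the functions $\tau\circ h$, using each polynomial $h$ over $\mathbb F$ of degree at most three equally often. For uniform $j\in[J]$, the values $f_j(x)$, $x\in\mathbb F$, are uniform on $[K]$ and four-wise independent.

Identify the alphabet of source 2 with $[J]\times[K]$. Set $G_2=\emptyset$ and
$$(x,(j,u))\in G_1\iff x\notin\mathbb F\ \text{ or }\ f_j(x)\le u.$$

*Length one.* Let $A\times B$ be a length-one code. If $|A|=1$, its size is at most $Q$, so assume $|A|\ge2$. At most one symbol of $A$ is ever erased against $B$, since terminal 1 would confuse two such symbols. Hence some $A_0\subseteq A\cap\mathbb F$ of size $s=|A|-1\ge|A|/2$ is never erased.

Fix $u$, choose $j$ uniformly, and let $Z$ count the $x\in A_0$ with $f_j(x)\le u$. Its mean is $\lambda=su/K$. Four-wise independence gives $\mathbb E(Z-\lambda)^4\le\lambda+3\lambda^2$, so
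$$\Pr[Z=0]\le\psi(\lambda):=\min\{1,4/\lambda^2\}.$$
Every $(j,u)\in B$ has $Z=0$. The function $\psi$ is nonincreasing and $\int_0^\infty\psi=4$. Thus
$$|B|\le J\sum_{u=1}^K\psi(su/K)\le\frac{4JK}s=\frac{4Q}s,$$
and $|A||B|\le8Q$.

*Length $n$.* For $\mathbf u\in[K]^n$ let $\pi(\mathbf u)=u_1\cdots u_n$. Then $\sum_{\mathbf u}1/\pi(\mathbf u)=H^n$, where
$$H=\sum_{u=1}^K\frac1u\ge\frac{L+1}2\ge\frac q{10n}.$$
Partition $[K]^n$ by the value of $\lceil\log\pi(\mathbf u)\rceil\in\{0,\dots,d\}$. Some class $\mathcal U$, with value $i$, contributes at least $H^n/(d+1)$ to the sum. On this class $2^{i-1}<\pi(\mathbf u)\le2^i$, so
$$|\mathcal U|\ge\frac{2^{i-1}H^n}{d+1}.$$

Choose $A\subseteq\mathbb F$ of size $\lceil2^{d-i-1}\rceil$. Source 1 repeats its message $x\in A$ in all $n$ positions. Source 2 uses a set $B$ of words $((j_t,u_t))_{t\le n}$ with $\mathbf u\in\mathcal U$. Terminal 2 always decodes.

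If $|A|=1$, let $B$ contain all such words. Otherwise $|A|=2^{d-i-1}$, and we keep the words that erase no $x\in A$ in all $n$ positions. Terminal 1 then decodes from any unerased position. For fixed $\mathbf u\in\mathcal U$ and independent uniform $j_1,\dots,j_n$, a given $x$ is erased everywhere with probability $\pi(\mathbf u)/K^n\le2^{i-d}$. By the union bound, we keep at least half of the words.

In both cases,
$$|A||B|\ge2^{d-i-1}\cdot\frac{J^n}2\cdot\frac{2^{i-1}H^n}{d+1}=\frac{Q^nH^n}{8(d+1)}.$$
Since $d+1\le q$, the proposition follows. ∎

## VI. More than two users

A $k$-user erasure/identity channel is given by a set $G\subseteq[Q]^k$. On inputs in $G$ all terminals receive $\phi$. On other inputs each terminal receives the symbol of its own source. A *clean box* is a product of $k$ nonempty sets that is a single point or avoids $G$. All other definitions extend directly.

**Theorem 3.** *For $k\ge2$, every $k$-user erasure/identity channel satisfies*
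$$\mathcal C^*(W)\subseteq\tfrac k2\,\Lambda(W)+[0,2]^k,\qquad\text{and hence}\qquad\mathcal R^{(0)}_W\le\tfrac k2\,\mathcal R^{(0)}_{W,1}+2k.$$
*For all $k\ge2$, $q\ge1$ and $0<\varepsilon\le1/2$ there is such a channel with $|G|\le2\varepsilon Q^k$ and*
$$\mathcal R^{(0)}_{W,1}\le q+k+1+\log\tfrac k\varepsilon,\qquad\mathcal R^{(0)}_{W,2}\ge\tfrac k2(q-1).$$

Letting $q\to\infty$ shows that the factor $k/2$ cannot be lowered, whatever additive constant depending on $k$ is allowed. The construction adapts the pairing of a graph with its complement, familiar from Shannon capacity (see [2]).

*Proof.* Take an assisted code with rates $R_1,\dots,R_k$. Choose two users $a\ne b$, fix the messages of all others, and run the construction of Lemma 1 on the messages of $a$ and $b$.

At time $t$, all earlier outputs are constant on the surviving message pairs. The other $k-2$ sources therefore send a fixed tuple $z_t$. Apply Proposition 1 to the section of $G$ at $z_t$. All $k$ outputs are constant on the resulting constant rectangle, so the construction continues. The accompanying clean rectangle, together with $z_t$, is a clean box.

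As in the proof of Theorem 1, it follows that
$$(R_a-2)^+e_a+(R_b-2)^+e_b\in\Lambda(W),$$
where $e_a$ is the $a$-th unit vector. Each user belongs to a fraction $2/k$ of the pairs $\{a,b\}$, and $\Lambda(W)$ is convex. Averaging over pairs gives $\frac2k\sum_a(R_a-2)^+e_a\in\Lambda(W)$. This proves the first part.

For the second part, identify $[Q]$ with $\{0,1\}\times[Q/2]$. Give each point of $[Q/2]^k$ an independent color $0$, $1$ or $*$, with probabilities $\varepsilon$, $\varepsilon$ and $1-2\varepsilon$. Erase the input $((s_1,v_1),\dots,(s_k,v_k))$ exactly when $(v_1,\dots,v_k)$ has color $s_1$.

By Markov's inequality, $|G|\le2\varepsilon Q^k$ with probability at least $1/2$. The probability that some box in $[Q/2]^k$ of size at least $kQ/\varepsilon$ misses color $0$ or misses color $1$ is at most
$$2\cdot2^{kQ/2}e^{-kQ}<\tfrac12.$$
Fix a coloring with $|G|\le2\varepsilon Q^k$ and with no such box.

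Consider a box in $[Q]^k$ that avoids $G$. Keep the more common value of $s_1$ on its first side, and project onto $(v_1,\dots,v_k)$. The size drops by a factor of at most $2^k$, and the projected box misses color $s_1$. So the original box has size at most $2^kkQ/\varepsilon$.

A length-one code is a box with at most one erased point, since some terminal would confuse two erased points. If the box has more than one point, we can avoid the erased point by deleting at most one symbol from a side of size at least two. This keeps at least half of the box. Hence $2^{\mathcal R^{(0)}_{W,1}}\le2^{k+1}kQ/\varepsilon$.

At length two, source $a$ encodes $v_a\in[Q/2]$ as $(0,v_a),(1,v_a)$. The color of $(v_1,\dots,v_k)$ cannot be both $0$ and $1$. At least one use is therefore unerased, and every terminal decodes. The sum rate is $k(q-1)/2$. ∎

## VII. Conclusion and open problems

The largest gain in zero-error sum rate from block coding is $\Theta(1)$ for two users with common erasures and $(1+o(1))\log\log Q$ for two users with separate erasures. For any fixed $k\ge3$ with common erasures it is $\Theta(\log Q)$, and the best multiplicative bound is $k/2$.

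Three questions remain open.

1. The best constant in Theorem 1 lies between one and two bits. Is it one?
2. Is the term $\log\log q$ in the lower bound of Corollary 3 necessary?
3. The channels in Theorem 3 have correlated erasures. For $k\ge3$, does block coding still gain a constant factor when each input is erased independently with a fixed probability?
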